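# How Many Buckets Does r-Fold Differential Privacy Need? Lower Bounds for Every Composition Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Bucket methods bound $r$-fold approximate differential privacy by composing pairs of distributions along a tree and rounding soundly to $N$ buckets at each node. We prove lower bounds on the error of all such methods, whichever tree they use and wherever they place their buckets. The error is the additive error in $\delta$, averaged over $\varepsilon$, and the total privacy leakage is constant.

For $r$ equal Gaussian mechanisms and a target error $\eta\le c/\log\log r$, we show that $\Theta(\sqrt{(\log r)/\eta})$ buckets are necessary and sufficient. If also $\eta\ge r^{-0.9}$, the same holds for a class that includes the Laplace mechanism and randomized response. For Gaussian mechanisms with unequal budgets, each at least $1/\mathrm{poly}(r)$, the optimal error is $\Theta((1+H)/N^2)$ once $N^2\ge C\log r\log N$. Here $H$ is the entropy of the budget split, and the Huffman tree attains the bound. In contrast, adding equal Gaussian mechanisms one at a time requires $\Omega(\sqrt{r/\eta})$ buckets for $\eta\le c/\log r$.

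## 1 Introduction

Meiser and Mohammadi [11] introduced ratio buckets for computing approximate differential privacy (ADP) after $r$ observations. Their method groups events by likelihood ratio, composes the resulting lists along a *composition tree*, and coarsens the lists so that their length stays fixed. They prove that every tree gives sound bounds. They also observe that the result depends on the tree, and that precision may deteriorate as $r$ grows.

Later work improved both the rounding and the grids [4, 6, 7, 10]. We ask where such improvements must stop. Does a list of fixed length have to lose precision as the tree gets deeper? Which tree is best?

The known cost of a single rounding does not answer these questions, because the method controls the inputs of its own later steps. It can keep its lists on a lattice, for instance, so that several consecutive compositions need no rounding. A lower bound has to show that such savings are always paid for elsewhere in the tree.

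### 1.1 Contribution

We study *bucket schemes*. A scheme stores at each node a pair of distributions on at most $N$ points, which soundly bounds the product of the pairs at the children. It may compute upper bounds or lower bounds, it knows all inputs in advance, and its running time is unrestricted. We measure its mean additive error in $\delta$ (Definition 2). In this overview, the composed pair has Bhattacharyya distance between a positive constant and 1.

First, we determine how the number of buckets must grow with $r$. For equal Gaussian mechanisms and $\eta\le c/\log\log r$, the least number that achieves error $\eta$ is
$$\Theta\Big(\sqrt{(\log r)/\eta}\Big).$$
If in addition $\eta\ge r^{-0.9}$, this extends to all *regular* pairs (Definition 3). These include the Laplace mechanism, randomized response, and the subsampled Gaussian mechanism with a fixed noise multiplier.

Second, we identify an optimal tree, up to a constant factor in the error. For Gaussian mechanisms with budgets at least $1/\mathrm{poly}(r)$ and $N^2\ge C\log r\log N$, the least error is $\Theta((1+H)/N^2)$, where $H$ is the entropy of the budget shares. The Huffman tree attains it.

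Third, we separate trees from sequential composition. Suppose a scheme adds equal Gaussian mechanisms one at a time to a single list. For $\eta\le c/\log r$ it needs $\Omega(\sqrt{r/\eta})$ buckets, which is tight up to a factor $\log(r/\eta)$.

Fourth, we show that knowing $\varepsilon$ in advance does not help in the basic case. For equal Gaussian mechanisms on the complete binary tree and $N\le r$, our lower bound holds at every single $\varepsilon\in[0,1]$.

### 1.2 Discussion of the result

The lower bounds already hold for the Gaussian mechanism, whose composition has a closed form. They therefore measure a cost of the representation, and they cannot be avoided by assuming smoother inputs.

Our scope is limited in three ways. We require soundness at each node, so we do not cover methods that store moments or characteristic functions, or that round without a fixed direction and add error bars afterwards. Our error is additive, and we make no claim about relative error at very small $\delta$. Finally, our lower bounds are capped at order $1/\log N$. The cap causes the condition $\eta\le c/\log\log r$, and the optimal number of buckets for a constant $\eta$ remains open.

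## 2 Related work

**Numerical composition.** Koskela et al. [10] compose discretized privacy losses with the FFT. Gopi et al. [7] use grids of size about $\sqrt r$. Ghazi et al. [6] let the grid evolve and obtain a cost of about $\log^{2.5}r/\varepsilon_{\rm err}$, up to factors that depend on the tails. Their guarantee allows a shift $\varepsilon_{\rm err}$ in $\varepsilon$ and is better suited to tiny $\delta$ than ours. These results are upper bounds. We know of no earlier lower bound for privacy accounting that covers all trees and bucket placements.

**Sound rounding.** We use the domination order of Zhu et al. [16] and the connect-the-dots rounding of Doroshenko et al. [4]. Pagès and Wilbertz [12] apply such rounding recursively to random walks. The closest upper bound is by Feldman and Shenfeld [5]. For random allocation over $t$ steps, they combine this rounding with repeated squaring and bound the $\chi^2$ error by $O(\log t/m^2)$, with $m$ grid points in each dyadic band. Our construction also adds up second-order errors. It needs a different grid, because we count all buckets and allow as few as $C\sqrt{\log r}$ of them.

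**A single rounding.** Kartowsky and Tal [9] establish the $N^{-2}$ law for upgrading or degrading a binary-input channel once. Bhatt et al. [1] and Pensia et al. [13] exhibit pairs whose losses spread over many scales, and for which even one rounding needs logarithmically many buckets. Our upper bound thus needs some regularity assumption.

**Short messages in trees.** Schemes that compute lower bounds correspond to protocols in which each node sends one of $N$ symbols to its parent. Yang et al. [15] show that distortion accumulates when Gaussian variables are summed in a tree, with bounds that become tight as the distortion vanishes. Jain et al. [8] show that $N$-symbol belief propagation on regular trees misses the reconstruction threshold by $N^{-\Theta(1)}$. We borrow their idea that accurate messages must look like smooth sums, which $N$ atoms cannot do. Polynomial lower bounds on the number of states for the coin problem [2, 3] are close relatives of our sequential bound. These works do not treat the rounding that certifies upper bounds on $\delta$.

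## 3 Bucket schemes

### 3.1 Informal description

Each rounding changes the Bhattacharyya distance of a pair. In a sound scheme all these changes have the same sign, so they add up over the tree. Their sum determines the weighted area between the computed and the true $(\varepsilon,\delta)$-graph. The analysis therefore reduces to bounding a sum of local costs.

### 3.2 Schemes and their error

For a pair of distributions $E=(A,B)$ and $\varepsilon\in\mathbb R$, let
$$\delta_E(\varepsilon)=\sum_o\big(A(o)-e^\varepsilon B(o)\big)_+ .$$
Sums over outcomes are integrals when the pair has densities. The *loss* of an outcome is $l=\ln(A(o)/B(o))\in[-\infty,\infty]$. We write $\bar E=(B,A)$, and $F\succeq E$ if $\delta_F\ge\delta_E$ on all of $\mathbb R$.

**Definition 1 (Bucket scheme).** A *composition tree* is a rooted binary tree whose leaves are pairs $E_1,\dots,E_r$. An *$N$-bucket scheme* assigns to each node $v$ a pair $F_v$ on at most $N$ points. Put $G_v=E_i$ at leaf $i$, and $G_v=F_{v_1}\times F_{v_2}$ at a node with children $v_1,v_2$. We require that either $F_v\succeq G_v$ for all $v$ (a *pessimistic* scheme) or $F_v\preceq G_v$ for all $v$ (an *optimistic* scheme).

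We write $x\le v$ if $x$ lies in the subtree of $v$, and $E_v$ for the product of the leaves of that subtree. At the root we write $F$ and $E$. A tree is *sequential* if every internal node has a leaf as a child.

**Definition 2 (Error).** The error of a scheme is
$$\mathrm{err}=\frac14\int_0^\infty\big(|\delta_F-\delta_E|+|\delta_{\bar F}-\delta_{\bar E}|\big)(\varepsilon)\,e^{-\varepsilon/2}\,d\varepsilon .$$

This is a weighted average over the two graphs, so it is at most the supremum of the pointwise errors.

**Relation to ratio buckets.** The plain upper bound of [11] is a pessimistic scheme. Give bucket $i$ the ratio $f^i$, and add one point for the leftover $B$-mass (cf. [4, Lemma 4.2]). Grouping events by their bucket index while keeping both masses, as the virtual error terms of [11] are meant to do, is an optimistic scheme.

Running a separate scheme for each direction on the same tree gains only a constant factor in $N$. Indeed, as a function of $e^\varepsilon$, the graph of an $N$-point pair is convex and piecewise linear with at most $N$ kinks. Conversely, a convex piecewise linear function between $(1-e^\varepsilon)_+$ and 1 with $m$ kinks is the graph of a pair on $m+2$ points [4, Lemma 3.2]. At each node, take the lower convex envelope of the two pessimistic graphs, or the maximum of the two optimistic graphs. Products preserve $\succeq$, so the result is a scheme with at most $2N+3$ buckets. It is at least as accurate as both runs.

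### 3.3 Errors add up over the tree

We use the classical Hellinger transform (see [14]). Let $\nu(E)$ be the measure on $\mathbb R$ that puts mass $\sqrt{A(o)B(o)}$ at the loss of $o$. Its total mass is $\rho(E)\le1$, and $\beta(E)=-\ln\rho(E)$ is the Bhattacharyya distance. Under products, the measures $\nu$ convolve and the distances $\beta$ add.

Put $g_E(\varepsilon)=e^{-\varepsilon/2}(1-\delta_E(\varepsilon))$ and $\mathcal L=\frac14-\frac{d^2}{d\varepsilon^2}$. Since $1-\delta_E(\varepsilon)=\sum_o\min(A(o),e^\varepsilon B(o))$, we have
$$g_E=\nu(E)*e^{-|\cdot|/2},\qquad \int g_E=4\rho(E),\qquad \mathcal Lg_E=\nu(E), \tag{1}$$
the last in the sense of distributions. Hence $g_{\bar E}(\varepsilon)=g_E(-\varepsilon)$ and $g_{E\times E'}=g_E*\nu(E')$. In particular, reversal and products preserve $\succeq$.

| Symbol | Meaning |
|---|---|
| $w_i=\beta(E_i)>0$, $w_v=\beta(E_v)$, $W=\sum_iw_i$ | weights (budgets) |
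| $w(S)=\sum_{i\in S}w_i$ | weight of a set of leaves |
| $H=\sum_i(w_i/W)\ln(W/w_i)$ | entropy of the budget split |
| $d_v=g_{F_v}-g_{G_v}$, $\Gamma_v=g_{F_v}-g_{E_v}$ | local and accumulated error |
| $\lambda_v=\lvert\beta(F_v)-\beta(G_v)\rvert$ | cost of the rounding at $v$ |
| $\Lambda_v=\sum_{x\le v}\lambda_x$, $\Lambda=\Lambda_{\rm root}$ | accumulated cost |

We assume $W\le1$ and $N\ge3$ throughout. We also assume $\rho(F)>0$, since otherwise $\mathrm{err}=e^{-W}$ and our lower bounds are immediate.

**Lemma 1 (Errors add up).** Every scheme satisfies
$$\|d_v\|_1=4|\rho(F_v)-\rho(G_v)|\le4\lambda_v,\qquad \|\Gamma_v\|_1\le4\Lambda_v,$$
$$\frac{\min(\Lambda,1)}{2e}\le\mathrm{err}=\tfrac14\|\Gamma_{\rm root}\|_1\le\Lambda .$$

*Proof.* The functions $d_v$ and $\Gamma_v$ have constant sign, so (1) gives their norms. The differences $\beta(F_x)-\beta(G_x)$ share one sign and telescope, so $|\beta(F_v)-w_v|=\Lambda_v$. The reversal identity gives $\mathrm{err}=\frac14\|\Gamma_{\rm root}\|_1=e^{-W}|1-e^{\pm\Lambda}|$, which implies the lower bound. The upper bounds hold because $e^{-\beta}$ is 1-Lipschitz for $\beta\ge0$. □

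### 3.4 Regular pairs

Let $\pi(E)=e^{|l|/2}\nu(E)$. This measure is the $A$-mass on finite nonnegative losses and the $B$-mass on finite negative losses, so its total is at most 2. Write $\|E\|_p=(\int|l|^p\,d\pi(E))^{1/p}$.

**Definition 3 (Regular pair).** Fix $K\ge2$. A pair $E$ is *regular* if $\|E\|_p\le K^p\sqrt{\beta(E)}$ for all $p\ge2$, and $\nu=\nu(E)$ satisfies $\iint(l-l')^2\,d\nu\,d\nu\ge\beta(E)/K$.

From now on, $c$ and $C$ denote positive constants that depend only on $K$. The following pairs are regular for a suitable $K$.

- *Gaussian pairs* $(\mathcal N(\mu,1),\mathcal N(0,1))$ with $\beta=\mu^2/8\le1$. Here $\nu=e^{-\beta}\mathcal N(0,8\beta)$.
- *Laplace noise and randomized response* with parameter $\varepsilon_0\le1$. Here $|l|\le\varepsilon_0$, both extremes have constant mass, and $\beta=\Theta(\varepsilon_0^2)$.
- *Subsampled Gaussian pairs* with a fixed noise multiplier and rate $q\le1/2$. Here $l=\ln(1+q(Y-1))$ for a fixed log-normal $Y$. Thus $|l|\le2q|Y-1|$, and $\beta$ and the variance of $l$ are $\Theta(q^2)$.

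## 4 Bounding the error from below

A list with $N$ atoms is far from the smooth measure that exact composition would produce. Every sufficiently heavy node must therefore be paid for by roundings below it. We show that a rounding can pay for only a bounded amount in total, because later compositions smooth out its effect.

### 4.1 Exact products are smooth

Let all leaves be regular. Define the *granularity* $\gamma=0$ if all leaves are Gaussian, and $\gamma=C_1\max_iw_i$ otherwise, for a large constant $C_1\ge1$. We smooth with the Fejér kernel
$$k_\theta(l)=\frac{\theta\,(1-\cos(l/\theta))}{\pi l^2}.$$
It is a probability density with Fourier transform $(1-\theta|t|)_+$, and at least half of its mass lies in $[-4\theta,4\theta]$.

**Lemma 2 (Smoothness).** Let $S$ be a set of leaves, $z=w(S)$ and $\nu_S=\nu(\prod_{i\in S}E_i)$. Let $\theta>0$ and $\theta^2\ge\gamma$. Then:

(i) $\|k_\theta*\nu_S\|_\infty\le C/\sqrt z$ if $z>0$.

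(ii) $\|\mathcal L(k_\theta*\nu_S)\|_1\le C/(\theta^2+z)$ if $\theta\le1$.

*Proof.* First let $\gamma=C_1\max_iw_i$. Write $\nu_i=\nu(E_i)$, let $\varphi_i$ be its Fourier transform, and let $|t|\le1/\theta$. Regularity and $\cos y\le1-y^2/2+y^4/24$ give
$$|\varphi_i(t)|^2\le1-\frac{t^2w_i}{2K}+Ct^4w_i^2\le e^{-t^2w_i/(4K)},$$
because $t^2w_i\le1/C_1$.

The integral $\int2\sinh(l/2)\,d\nu_i$ is the difference of the two masses at infinite loss. Its absolute value is therefore at most $\sum_o(\sqrt{A(o)}-\sqrt{B(o)})^2\le2w_i$. Since $|2\sinh(l/2)-l|\le l^2e^{|l|/2}$, we get $|\int l\,d\nu_i|\le Cw_i$. Hence $|\varphi_i'(t)|\le Cw_i(1+|t|)$.

Put $u=\theta^2+z$ and $\varphi=\prod_{i\in S}\varphi_i$. For $|t|\le1/\theta$ these estimates yield
$$|\varphi(t)|\le Ce^{-cut^2},\qquad|\varphi'(t)|\le Cz(1+|t|)e^{-cut^2}.$$
Fourier inversion gives (i).

For (ii), let $f=(k_\theta*\nu_S)''$. Using $z\le\min(u,\sqrt u)$, we obtain
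$$|\hat f|\le Ct^2e^{-cut^2},\qquad|\hat f'|\le C\big(|t|+\sqrt u\,t^2+u|t|^3\big)e^{-cut^2}.$$
Thus $\|\hat f\|_2\le Cu^{-5/4}$ and $\|\hat f'\|_2\le Cu^{-3/4}$. The Carlson–Beurling inequality $\|f\|_1\le C(\|\hat f\|_2\|\hat f'\|_2)^{1/2}$ gives $\|f\|_1\le C/u$. The other term of $\mathcal L$ contributes at most $1/4\le1/u$.

For Gaussian leaves, $\nu_S=e^{-z}\mathcal N(0,8z)$, and (i) is clear. For (ii), put both derivatives on the wider of the two factors. The bound $\|k_\theta''\|_1\le C/\theta^2$ is the case $S=\emptyset$ above. □

### 4.2 Discarding expensive subtrees

Fix a scheme with $\Lambda\le1$. We use two small constants $\kappa,c_0\le1$, chosen in this order in Lemma 4, and put $\alpha=c_0/\ln N$.

For a set $S$ of leaves, let $\Lambda(S)$ be the sum of $\lambda_x$ over all nodes $x$ whose subtree meets $S$. Fix a set $S$ that maximizes $\alpha w(S)-\Lambda(S)$. Let $z_v$ be the weight of the leaves of $S$ in the subtree of $v$, and call $v$ *live* if $z_v>0$.

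**Lemma 3 (Pruning).** We have $\Lambda\ge\alpha(W-w(S))$. Moreover, every node $u$ satisfies $\sum_{x\le u,\ x\text{ live}}\lambda_x\le\alpha z_u$.

*Proof.* Comparing $S$ with the set of all leaves gives $\alpha w(S)\ge\alpha W-\Lambda$. Removing from $S$ the leaves below $u$ lowers $w(S)$ by $z_u$, and lowers $\Lambda(S)$ by at least the stated sum. Maximality gives the second claim. □

### 4.3 Every heavy node must be paid for

Put $\theta_v^2=\kappa z_v/N^2$, and call a live node *active* if $\theta_v^2\ge\gamma$. For $x\le v$, let $Y(x,v)$ consist of the siblings of the nodes $u$ with $x\le u<v$. Define
$$P_{x,v}(s)=\prod_{y\in Y(x,v)}\frac{1+e^{-sz_y}}2 .$$
Informally, this is the fraction of a rounding at $x$ that is still visible at $v$ on the scale $s^{-1/2}$.

**Lemma 4 (Payment).** For suitable $\kappa$ and $c_0$, every active node $v$ satisfies
$$\sum_{x\le v,\ x\text{ live}}\lambda_x\int_{1/z_x}^\infty e^{-s\theta_v^2}P_{x,v}(s)\,ds\ge c .$$

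*Proof.* Define reference measures $\mu_u$ from the bottom up. If $u$ is not live, let $\mu_u=\nu(F_u)$. At a live leaf $i$, let $\mu_u=\nu(E_i)$. At any other live node, let $\mu_u=\mu_{u_1}*\mu_{u_2}$. Thus $\mu_u$ is the exact measure of the live leaves below $u$, convolved with a measure of mass at most 1. Put $D_u=\nu(F_u)-\mu_u$ and $\theta=\theta_v$.

*Step 1: $D_v$ is large.* The measure $\nu(F_v)$ has at most $N$ atoms and mass at least $e^{-W-\Lambda}\ge e^{-2}$. The points within distance $4\theta$ of an atom form a set of length at most $8N\theta=8\sqrt{\kappa z_v}$. This set has mass at least $e^{-2}/2$ under $k_\theta*\nu(F_v)$. By Lemma 2(i), it has mass at most $C\sqrt\kappa$ under $k_\theta*\mu_v$. We fix $\kappa$ so small that $\|k_\theta*D_v\|_1\ge e^{-2}/4$.

*Step 2: expanding $D_v$.* By (1), a live internal node $u$ satisfies
$$D_u=\mathcal Ld_u+D_{u_1}*\frac{\nu(F_{u_2})+\mu_{u_2}}2+D_{u_2}*\frac{\nu(F_{u_1})+\mu_{u_1}}2 .$$
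At a live leaf $D_u=\mathcal Ld_u$, and at a node that is not live $D_u=0$. Hence $D_v$ is a sum with one term for each live $x\le v$. That term is $\mathcal Ld_x$ convolved with $(\nu(F_y)+\mu_y)/2$ for all $y\in Y(x,v)$.

Read each of these averages as an independent fair choice between $\nu(F_y)$ and $\mu_y$. Let $Z$ be the sum of $z_y$ over those $y$ for which $\mu_y$ is chosen. The chosen convolution contains an exact product of weight $Z$, and its other factors have mass at most 1. Move $\mathcal L$ and $k_\theta$ onto that exact product. By Lemmas 1 and 2(ii), the smoothed term of $x$ has $L^1$-norm at most
$$C\lambda_x\,\mathbb E\frac1{\theta^2+Z}=C\lambda_x\int_0^\infty e^{-s\theta^2}P_{x,v}(s)\,ds .$$
With Step 1, we obtain a constant $c_1>0$, independent of $c_0$, such that
$$\int_0^\infty e^{-s\theta^2}\sum_{x\le v,\ x\text{ live}}\lambda_xP_{x,v}(s)\,ds\ge c_1. \tag{2}$$

*Step 3: the terms with $sz_x\le1$ are small.* Fix $s$, and let $U$ be the set of maximal nodes $u\le v$ with $sz_u\le1$. We have the identity
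$$1-ab=(1-a)\frac{1+b}2+(1-b)\frac{1+a}2 .$$
Applying it inductively up the tree gives $\sum_{u\in U}(1-e^{-sz_u})P_{u,v}(s)\le1-e^{-sz_v}$.

For $x\le u\in U$ we have $P_{x,v}\le P_{u,v}$ and $z_u\le2(1-e^{-sz_u})/s$. Lemma 3 now gives
$$\sum_{\substack{x\le v\text{ live}\\ sz_x\le1}}\lambda_xP_{x,v}(s)\le\alpha\sum_{u\in U}z_uP_{u,v}(s)\le2\alpha\,\frac{1-e^{-sz_v}}s .$$
These terms contribute at most $2\alpha\ln(1+z_v/\theta^2)=2\alpha\ln(1+N^2/\kappa)$ to (2). For small $c_0$ this is at most $c_1/2$. The remaining terms are those in the lemma. □

### 4.4 No rounding pays too often

We give each node a *charge* $a_v$. It is 0 if $v$ is not active, and $\theta_v^2$ at an active leaf. At an active internal node,
$$a_v=\min\Big\{\theta_v^2,\ \frac{\min(z_{v_1},z_{v_2})}{\ln N}\Big\}.$$

**Lemma 5 (Charging).** $\Lambda\ge c\sum_va_v$.

*Proof.* Multiply Lemma 4 by $a_v$ and sum over $v$. It suffices to show, for each live $x$, that
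$$\sum_{v\ge x}a_v\int_{1/z_x}^\infty e^{-s\theta_v^2}P_{x,v}(s)\,ds\le C. \tag{3}$$
Number the path from $x$ to the root by $j=0,1,\dots$, and write $z_j,\theta_j,a_j,P_j$ accordingly. The term $j=0$ is at most $a_0/\theta_0^2\le1$.

For $j\ge1$, let $y_j=z_j-z_{j-1}$. Then
$$P_{j-1}-P_j=\frac{1-e^{-sy_j}}2P_{j-1}\ge\frac{\min(1,sy_j)}4P_{j-1}. \tag{4}$$
Since $a_j\le\min(\theta_j^2,y_j/\ln N)$, this implies
$$a_jP_j\le4(P_{j-1}-P_j)\Big(\theta_j^2+\frac1{s\ln N}\Big). \tag{5}$$

Split the path into epochs. Epoch 0 starts at $j_0=1$, and epoch $k+1$ starts at the first index $j_{k+1}$ with $z_{j_{k+1}}>2z_{j_k}$. The increments $y_j$ with $j_k<j\le j_{k+1}$ sum to more than $z_x$, and $z_x\ge1/s$ in the range of integration. So (4) gives $P_{j_{k+1}}\le e^{-1/4}P_{j_k}$, and hence $P_{j_k-1}\le e^{-(k-1)/4}$.

Within epoch $k$ we have $\theta_{j_k}^2\le\theta_j^2\le2\theta_{j_k}^2$, and the differences in (5) telescope. The epoch therefore contributes at most
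$$4e^{-(k-1)/4}\int_{1/z_x}^\infty e^{-s\theta_{j_k}^2}\Big(2\theta_{j_k}^2+\frac1{s\ln N}\Big)ds\le4e^{-(k-1)/4}\Big(2+\frac{1+\ln(N^2/\kappa)}{\ln N}\Big).$$
Here we used $\theta_{j_k}^2\ge\kappa z_x/N^2$. Summing over $k$ proves (3). □

### 4.5 The lower bound

It remains to add up the charges.

**Theorem 1 (Lower bound for every tree).** Let $W\le1$ and $N\ge3$. Every pessimistic or optimistic $N$-bucket scheme satisfies the following.

(a) For Gaussian leaves and any tree,
$$\mathrm{err}\ge c\sum_iw_i\min\Big\{\frac{\ln(eW/w_i)}{N^2},\frac1{\ln N}\Big\}.$$

(b) For regular leaves of equal weight, $r\ge CN^2$, and any tree,
$$\mathrm{err}\ge cW\min\Big\{\frac{\ln(r/N^2)}{N^2},\frac1{\ln N}\Big\}.$$

(c) Let the tree be sequential, with $r\ge4$ leaves of equal weight. If the leaves are Gaussian, or if they are regular and $r\ge CN^2$, then
$$\mathrm{err}\ge cW\min\Big\{\frac r{N^2},\frac1{\ln N}\Big\}.$$

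*Proof.* Each right-hand side is at most $cW/\ln N$. By Lemma 1, it suffices to prove the bounds for $\Lambda$ when $\Lambda\le1$. By Lemma 3, we may also assume $w(S)\ge W/2$.

For $i\in S$ and a proper ancestor $v$ of $i$, let $v(i)$ be the child of $v$ toward $i$. Put $\Phi(i)=\sum_{v>i}a_v/z_{v(i)}$. Then $\sum_{i\in S}w_i\Phi(i)\le2\sum_va_v$. If $v$ is active and $q=z_v/z_{v(i)}$, then $\ln q\le q-1$ gives
$$\frac{a_v}{z_{v(i)}}=\min\Big\{\frac{\kappa q}{N^2},\frac{\min(1,q-1)}{\ln N}\Big\}\ge\min\Big\{\frac{\kappa\ln q}{N^2},\frac1{\ln N}\Big\}.$$
Let $Q_i$ be the product of the ratios $q$ over the active proper ancestors of $i$. Summing along the path gives
$$\Phi(i)\ge\min\Big\{\frac{\kappa\ln Q_i}{N^2},\frac1{\ln N}\Big\}. \tag{6}$$

(a) All live nodes are active, so $Q_i=w(S)/w_i\ge\max(1,W/(2w_i))$. Each leaf $i\in S$ also has its own charge $\kappa w_i/N^2$. Thus (6) and Lemma 5 give the terms with $i\in S$. The bound $\Lambda\ge\alpha(W-w(S))$ gives the other terms.

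(b) The active nodes are those with $z_v\ge z_*:=C_1N^2W/(\kappa r)$. For $r\ge CN^2$, the root is active and the leaves are not. Hence
$$Q_i\ge\frac{w(S)}{z_*}\ge\frac{\kappa r}{2C_1N^2}\ge\sqrt{r/N^2}.$$
Now apply (6) and Lemma 5.

(c) For each integer $m$ with $\max(2,|S|/2)\le m\le|S|$, some node joins one live leaf to $m-1$ others. There are at least $r/4$ such nodes. Each has $z_v\ge W/4$ and is active under either hypothesis. Each has charge at least $\min\{\kappa W/(4N^2),\,W/(r\ln N)\}$, and Lemma 5 finishes the proof. □

### 4.6 The error at a single ε

An analyst often has one target in mind, such as $\varepsilon=\ln2$ in the Vuvuzela case study of [11]. The implementation in [11] uses repeated squaring, that is, the complete binary tree. On this tree the error cannot be moved away from the target.

**Theorem 2 (Pointwise lower bound).** Consider the complete binary tree on $r=2^t\ge C$ equal Gaussian leaves, with $1/K\le W\le1$ and $3\le N\le r$. For every $N$-bucket scheme and every $\varepsilon\in[0,1]$,
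$$|\delta_F(\varepsilon)-\delta_E(\varepsilon)|\ge cb,\qquad\text{where } b=\min\Big\{\frac{\ln r}{N^2},\frac1{\ln N}\Big\}.$$

*Proof.* Let $u$ range over the nodes of height $\lfloor t/2\rfloor$. They have a common weight $w\le r^{-1/2}$, and Theorem 1(a) gives $\|\Gamma_u\|_1\ge cwb$.

We first localize this error. The Gaussian tail bound gives $\tau:=\delta_{E_u}(1/2)\le e^{-c\sqrt r}$. Both graphs are nonincreasing, so for $\frac12\le\varepsilon_1\le1\le\varepsilon_2$,
$$|\delta_{F_u}-\delta_{E_u}|(\varepsilon_2)\le|\delta_{F_u}-\delta_{E_u}|(\varepsilon_1)+\tau .$$
The same holds for the reversed pairs. Hence $\|\Gamma_u\|_1\le C\int_{-1}^1|\Gamma_u|+C\tau$. Since $wb\ge cr^{-3}$ and $r$ is large, $\int_{-1}^1|\Gamma_u|\ge c\|\Gamma_u\|_1$.

We now make three changes, none of which increases the error at any $\varepsilon$.

1. Compose exactly above the nodes $u$.
2. In the right half of the tree, replace $F_u$ by $E_u$.
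3. In the left half, replace $F_u$ by a mixture of $F_u$ and $E_u$ on disjoint universes. This scales $\Gamma_u$. Choose the mixture so that $\|\Gamma_u\|_1=c_2wb$, for a small constant $c_2\le1$.

Each new pair has $\rho\ge e^{-w}-w/4\ge e^{-2w}$.

Replace the pairs of the left half by exact ones, one at a time. This writes the error at the root as $W/(2w)$ terms of equal sign, each of the form $\Gamma_u*M_u*\nu(E_{\rm right})$. Here $M_u$ is the measure $\nu$ of some pair and has mass at least $e^{-2}$. Since $\int e^{\pm l/2}dM_u\le1$, its mass in $[-8,8]$ is at least $e^{-2}-2e^{-4}>0$. The density of $\nu(E_{\rm right})$ is at least $c$ on $[-10,10]$. So each term has absolute value at least $cwb$ at $\varepsilon$, and the terms sum to at least $cb$. □

## 5 Reducing the error to match

### 5.1 Rounding to a grid

A *grid* is a finite subset of $[-L,L]$ that contains $0$ and $\pm L$. Its *cells* are the open intervals of its complement in $\mathbb R$. Given a pair $G$, we replace the outcomes whose losses lie in a cell, keeping their total $A$-mass and $B$-mass.

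- Optimistic rounding merges them into one outcome.
- Pessimistic rounding [4] replaces them by two outcomes whose losses are the endpoints of the cell. An endpoint may be infinite.

We then identify outcomes of equal loss. A grid of $m$ points yields at most $2m+3$ buckets.

**Lemma 6 (One rounding).** Both roundings are sound in their respective directions. If $G'$ is the rounded pair, $d=g_{G'}-g_G$ and $\pi=\pi(G)$, then
$$\|d\|_1\le\sum_I|I|^2\pi(I)+2e^{-L/2}\pi(|l|>L),\qquad\|d\|_\infty\le\max_I|I|\pi(I)+\pi(|l|>L),$$
where $I$ ranges over the bounded cells.

*Proof.* By reversal, it suffices to treat cells $I\subset(0,\infty)$, for which $\pi(I)=A(I)$. The contribution of $I$ to $\delta(\varepsilon)$ is convex in $e^\varepsilon$. It equals $A(I)-e^\varepsilon B(I)$ to the left of $I$ and 0 to the right of $I$, both before and after rounding. Merging gives $(A(I)-e^\varepsilon B(I))_+$, which is a lower bound. Splitting gives the chord over $I$, or a constant on the unbounded cell, which is an upper bound.

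For $\varepsilon\in I$, the old and new contributions lie in $[0,|I|A(I)]$ if $I$ is bounded, and in $[0,A(I)]$ otherwise. Multiplying by $e^{-\varepsilon/2}$ gives both estimates. □

### 5.2 The tree and the grids

We use the Huffman tree, which repeatedly joins the two lightest nodes. Its standard bound on the average depth gives
$$\sum_vw_v\le CW(1+H). \tag{7}$$
When a node $u$ is created, every other remaining node weighs at least $w_u/2$. Hence an internal node weighs at most $2/3$ as much as its parent.

The grids have parameters $n\ge1$ and $X\ge1$. At node $v$, put $\sigma=\sqrt{w_v}$ and
$$h(l)=\sigma\min\Big\{\frac{(1+|l|/\sigma)^2}n,\ \frac{1+|l|/\sigma}{100}\Big\}.$$
Start at $l_0=0$ and set $l_{j+1}=l_j+h(l_j)$ until reaching a point $L\ge X\sigma$. Take all points $\pm l_j$. Then add at most $n$ quantiles of the measure $h\,d\pi(G_v)$ on $[-L,L]$, so that each bounded cell carries at most a $1/n$ share of it. We obtain $F_v$ by rounding $G_v$ to this grid.

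A bounded cell containing $l$ has length at most $h(l)$. Each step either lowers $1/(1+l/\sigma)$ by at least $1/(2n)$, or multiplies $1+l/\sigma$ by $1.01$. The number of buckets is therefore at most
$$10n+C\ln(1+X). \tag{8}$$

### 5.3 The tails stay light

The grid is coarse in the tails, and rounding can push mass outward at every level. The next lemma shows that composition outweighs this effect.

**Lemma 7 (Moments).** Let the leaves be regular, and suppose that $\beta(F_x)\le2w_x$ for all $x<v$. Then $\|G_v\|_p\le C_2^p\sqrt{w_v}$ for all $p\ge20$, where $C_2\ge1$ depends only on $K$.

*Proof.* Consider a node $u\le v$ and let $\sigma=\sqrt{w_u}$. In a bounded cell, rounding preserves the $\pi$-mass and moves it by at most $(\sigma+|l|)/100$.

In an unbounded cell, rounding does not increase the $p$-th moment. Splitting moves mass to $\pm L$ or removes it from $\pi$. Merging the right tail puts its mass at $-\ln\mathbb E_A[e^{-l}]\le\mathbb E_A[l]$, with expectations conditioned on the cell, and Jensen's inequality applies. The left tail is symmetric. Hence
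$$\|F_u\|_p\le1.01\|G_u\|_p+\sigma. \tag{9}$$
Put $m_u=\|F_u\|_p/\sigma$ and $R=6\cdot2^{p/2}$. At a leaf, $m_u\le2K^p$.

Let $u$ be internal, and let $\pi_j=\pi(F_{u_j})$. Then $\pi(G_u)\le\pi_1*\pi_2$. Suppose first that $R\sigma\le1$. Every pair satisfies $\int(1-e^{-|l|/2})^2d\pi\le2\beta$, and $1-e^{-y/2}\ge y/3$ on $[0,1]$. Therefore
$$\pi_j(|l|>R\sigma)\le\frac{18\,\beta(F_{u_j})}{R^2\sigma^2}\le2^{-p}.$$
For real numbers with $|x|\ge|y|$,
$$|x+y|^p\le1.01^p|x|^p+(101R\sigma)^p+2^p|x|^p\,\mathbf 1\{|y|>R\sigma\}.$$
The three terms cover the cases $|y|\le|x|/100$, then $|x|/100<|y|\le R\sigma$, and finally $|y|>R\sigma$. Integrating gives
$$\|G_u\|_p^p\le6\cdot1.01^p\max_j\|F_{u_j}\|_p^p+4(101R\sigma)^p .$$
With (9) and $p\ge20$, this yields $\|F_u\|_p\le1.12\max_j\|F_{u_j}\|_p+CR\sigma$. An internal child weighs at most $\frac23w_u$, and $1.12\sqrt{2/3}<0.92$. By induction, $m_u\le C(K^p+R)$ whenever $R\sigma\le1$.

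Since $W\le1$, each path contains only $O(\ln R)=O(p)$ nodes with $R\sigma>1$. At every internal node, Minkowski's inequality gives $\|G_u\|_p\le3\max_j\|F_{u_j}\|_p$, and so $m_u\le4\max_jm_{u_j}+1$. The remaining nodes thus cost a factor of at most $C^p$. □

### 5.4 The upper bound

**Theorem 3 (Huffman schemes).** Let $r\ge2$, and let the leaves be regular with $w_i\ge r^{-K}$ and $W\le1$. For every $N\ge C\sqrt{\ln r}$, the Huffman tree carries a pessimistic and an optimistic $N$-bucket scheme with
$$\mathrm{err}\le CW(1+H)/N^2 .$$
If also $W\ge1/K$ and $\gamma N^2\ln r\le1$, then for every $\varepsilon\ge0$ and in both directions,
$$|\delta_F(\varepsilon)-\delta_E(\varepsilon)|\le Ce^{\varepsilon/2}(1+H)/N^2 .$$

*Proof.* Choose
$$n=\lfloor N/20\rfloor,\qquad p=\max\big\{20,\sqrt{K\ln r+2\ln N}\big\},\qquad X=(eC_2)^p .$$
By (8), we use at most $N/2+Cp\le N$ buckets.

*The mean error.* We prove from the bottom up that
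$$\lambda_v\le Cw_v/N^2,\qquad\|d_v\|_\infty\le C/N^2. \tag{10}$$
The tree has depth $O(\ln r)$. So if (10) holds throughout the subtree of $x$, then
$$\Lambda_x\le Cw_x\ln r/N^2\le w_x, \tag{11}$$
provided that the constant in the hypothesis on $N$ is large enough. Thus Lemma 7 applies at $v$. For $\pi=\pi(G_v)$ and $\sigma=\sqrt{w_v}$, it gives
$$\pi(|l|>X\sigma)\le e^{-p^2}\le w_v/N^2 .$$
With exponent 20, it also gives $\int h^2d\pi\le Cw_v/n^2$ and $\int h\,d\pi\le C\sigma/n$. By the choice of quantiles, $|I|\pi(I)\le\int_Ih\,d\pi\le C\sigma/n^2$ for each bounded cell $I$.

Lemma 6 now gives $\|d_v\|_1\le Cw_v/N^2$ and $\|d_v\|_\infty\le C/N^2$. Since $\rho(G_v)\ge e^{-2}$ and $N$ is large, $\lambda_v\le C\|d_v\|_1$. The constants in this step depend only on $C_2$, so the induction closes. Lemma 1 and (7) give $\mathrm{err}\le\Lambda\le CW(1+H)/N^2$.

*The pointwise error.* By (1), $\Gamma_x''$ is a signed measure of total variation at most 3. Hence $\|\Gamma_x'\|_1\le2\|\Gamma_x\|_1/b+3b$ for all $b>0$, which gives $\|\Gamma_x'\|_1\le C\sqrt{\Lambda_x}$.

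Partition $\mathbb R$ into intervals $J$ of a length $b>\sqrt\gamma$. Then $\sum_J\sup_J|\Gamma_x|\le\|\Gamma_x\|_1/b+\|\Gamma_x'\|_1$. Since $k_b\ge c/b$ on $[-b,b]$, Lemma 2(i) shows that $\nu(E_y)$ gives mass at most $Cb/\sqrt{w_y}$ to any interval of length $b$. Letting $b\downarrow\sqrt\gamma$, we get for all nodes $x,y$
$$\|\Gamma_x*\nu(E_y)\|_\infty\le C\big(\Lambda_x+\sqrt{\gamma\Lambda_x}\big)/\sqrt{w_y}. \tag{12}$$

At an internal node $v$, put $q_j=w_{v_j}/w_v$. Averaging the two orders in which the children can be replaced by exact pairs gives
$$\Gamma_v=d_v+\Gamma_{v_1}*\big(q_1\nu(F_{v_2})+q_2\nu(E_{v_2})\big)+\Gamma_{v_2}*\big(q_2\nu(F_{v_1})+q_1\nu(E_{v_1})\big).$$
Apply (12), use $q_j/\sqrt{w_{v_j}}\le1/\sqrt{w_v}$, and multiply by $w_v$:
$$w_v\|\Gamma_v\|_\infty\le w_v\|d_v\|_\infty+\sum_jw_{v_j}\|\Gamma_{v_j}\|_\infty+C\sqrt{w_v}\big(\Lambda_v+\sqrt{\gamma\Lambda_v}\big).$$
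At a leaf, $\Gamma_v=d_v$. Weights of internal nodes grow geometrically toward the root, so $\sum_{v\text{ internal}}\sqrt{w_v}\Lambda_v\le C\Lambda$. Summing over the tree and using (7), (10) and (11), we obtain
$$W\|\Gamma_{\rm root}\|_\infty\le C\,\frac{1+H}{N^2}\Big(1+N\sqrt{\gamma\ln r}\Big).$$
The errors of the two graphs at $\varepsilon$ are $e^{\varepsilon/2}|\Gamma_{\rm root}(\pm\varepsilon)|$, which proves the claim. □

## 6 Comparison of composition trees

We now put the two sides together. Each statement holds for pessimistic schemes and for optimistic schemes.

**Corollary 1.** Let $1/K\le W\le1$ and $r\ge C$.

1. Let the weights be equal and $0<\eta\le c/\ln\ln r$. Suppose that the leaves are Gaussian, or that they are regular and $\eta\ge r^{-0.9}$. The least $N$ for which some tree admits error at most $\eta$ is $\Theta(\sqrt{(\ln r)/\eta})$.
2. Let the leaves be Gaussian with $w_i\ge r^{-K}$, and let $N\ge3$ satisfy $N^2\ge C\ln r\ln N$. The least error over all trees and $N$-bucket schemes is $\Theta((1+H)/N^2)$.
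3. Let the weights be equal and $0<\eta\le c/\ln r$. On a sequential tree, error $\eta$ requires $\Omega(\sqrt r)$ buckets for regular leaves and $\Omega(\sqrt{r/\eta})$ buckets for Gaussian leaves. It can be achieved with $O(\sqrt{r/\eta}\,\ln(r/\eta))$ buckets.

*Proof.* 1. Theorem 3 with $H=\ln r$ gives the upper bound. For the lower bound, let $N=\lfloor c'\sqrt{(\ln r)/\eta}\rfloor$ for a small constant $c'$. The hypothesis on $\eta$ makes $\eta\ln N$ as small a constant as we wish. If $\eta\ge r^{-0.9}$, then also $r/N^2\ge r^{0.05}$. Theorem 1(a) or (b) now gives $\mathrm{err}>\eta$ for all schemes with at most $N$ buckets.

2. We have $\ln(eW/w_i)\le1+K\ln r\le N^2/\ln N$. So Theorem 1(a) gives $\mathrm{err}\ge cW(1+H)/N^2$, which matches Theorem 3.

3. For the lower bounds, apply Theorem 1(c) with $N=\lfloor c'\sqrt r\rfloor$ and $N=\lfloor c'\sqrt{r/\eta}\rfloor$, respectively. In both cases $\eta\ln N$ is small.

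For the upper bound, use a uniform grid of mesh $h$ on $[-L,L]$ at every node. Lemma 6 gives $\|d_v\|_1\le2h^2+4e^{-L/2}$. The identity for $\Gamma_v$ in Section 5.4 holds on every tree and gives $\|\Gamma_{\rm root}\|_1\le\sum_v\|d_v\|_1$. Hence $\mathrm{err}\le rh^2+2re^{-L/2}$. Take $h=\sqrt{\eta/(2r)}$, and let $L$ be the first multiple of $h$ above $2\ln(4r/\eta)$. □

## 7 Conclusion and future work

The loss of precision that Meiser and Mohammadi noted cannot be removed by placing buckets more carefully or by choosing another tree. In the ranges of Corollary 1, it can be reduced to a rate of order $1/N^2$ per doubling of $r$, and no further. For Gaussian mechanisms with unequal budgets, entropy takes the place of $\log r$. Sequential composition needs polynomially many buckets in $r$.

We leave three questions open. Can the cap $1/\ln N$ in Theorem 1 be replaced by a constant? Does Theorem 2 extend to all trees? What is the exact order of the error for irregular pairs, whose losses spread over many scales?
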